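# Limits of Coding for Fast Content Download

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the download time of the multiple fountain system of Joshi, Liu and Soljanin can be reduced by changing the code and the block sizes. Each server responds after an independent exponential wait of mean $1/\mu$ and then takes time $Dx$ to deliver a block of size $x$. Only complete blocks count.

With total storage $B>1$ and any number of servers, we show that spreading an MDS code ever more thinly is optimal if $2(B-1)^2\mu D\ge1$. If $B$ is an integer and $B(2B+1)\mu D\le1$, no code beats plain replication. For every $\mu D$, this gives the exact trade-off between storage and mean download time at all integer budgets $B\ge2$ except at most two.

With $n$ servers, the $(n,k)$ MDS code is exactly optimal for its storage over a range of $\mu D$ which, at fixed rate, runs from a constant to a constant times $n$. With unlimited storage, $n\ge44$ and $64/(n-7)\le\mu D\le n/25$, no scheme improves on the best MDS code by more than a fraction $1/(2n\mu D)$. An example shows that, for some parameters, unequal blocks beat every $(n,k)$ code within the same budget.

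## I. Introduction

A file that is stored redundantly can be retrieved without waiting for the slowest servers. Joshi, Liu and Soljanin [1] quantified this effect in two models. Their queueing model was developed further in [2] and has a large literature [3]. This paper concerns their other model, the multiple fountain, for which they showed that an $(n,k)$ maximum distance separable (MDS) code has mean response time

$$T_{(n,k)}=\frac{H_n-H_{n-k}}{\mu}+\frac Dk. \tag{1}$$

Here $H_n$ is the $n$th harmonic number. They also optimized (1) over $k$. These are achievability results, and they leave open whether another scheme is faster with the same resources.

The closest work on general schemes is by Leong, Dimakis and Ho [4], who allow arbitrary block sizes but assume instantaneous delivery, $D=0$. They find the best allocation with equal nonempty blocks and conjecture that it is optimal. Their lower bound for all allocations is about $1/(2B\mu)$ for many servers and a large budget $B$. Wald's identity improves this to $1/(B\mu)$. Neither bound depends on the delivery time.

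Delivery time is included in [5] and [6], but these papers compare only schemes with equal blocks. Unequal loads are optimized asymptotically in [7], in a model where the random part of the delay also grows with the load. Rateless schemes such as [8] use incomplete blocks, which the model of [1] does not count. We know of no earlier exact converse over all block sizes for $D>0$.

In this paper we prove four such converses. The first two show that the optimal use of an integer storage budget switches from replication to maximal spreading near $B=1/\sqrt{2\mu D}$. The other two give explicit ranges in which (1), and its optimization over $k$, admit little or no improvement on $n$ servers.

Section II defines the model and Section III presents the proof method. Section IV treats a storage budget with any number of servers, and Section V treats a fixed number of servers. Section VI lists the cases that remain open.

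## II. The Fountain Model with General Blocks

**Definition 1 (Scheme).** A scheme stores a file of unit size on finitely many servers, with a block of size $x_i\ge0$ on server $i$. Its storage is $\sum_i x_i$. Block $i$ is delivered at time $W_i+Dx_i$, where $D>0$ and the $W_i$ are independent exponential variables of mean $1/\mu$. The response time $T$ is the first time at which the delivered blocks have total size at least $1$.

No code can recover the file from less than one unit of data. A lower bound on $\mathrm E[T]$ therefore holds for every code, linear or not. The $(n,k)$ MDS code has $x_1=\dots=x_n=1/k$, storage $n/k$, and $\mathrm E[T]=T_{(n,k)}$.

Let $T^*(B)$ be the infimum of $\mathrm E[T]$ over all schemes with storage at most $B$. Two schemes give upper bounds on it.

- *Replication* is the $(B,1)$ code, for integer $B$. It achieves $\frac1{B\mu}+D$.
- *Maximal spreading* is the limit of the $(\lfloor Bk\rfloor,k)$ codes as $k\to\infty$. It achieves $\frac1\mu\ln\frac B{B-1}$.

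In all proofs we rescale time so that $\mu=1$. This replaces $D$ by $\mu D$.

## III. Bounding Delay by a Potential

A large block has two effects. It reduces the number of servers that must respond, and it takes longer to deliver. To leading order, both effects are quadratic in its size. We use potential functions that record the time lost before a block can arrive, and charge the block's later advantage against that loss.

A *state* consists of the time $t$ and the ordered list of servers that have delivered. We use the following notation.

- $U$ is the set of servers that have not delivered, and $m=|U|$.
- $A=\{i\in U: Dx_i\le t\}$ is the set of *active* servers, $a=|A|$, and $X=\sum_{i\in A}x_i$.
- $s=(1-\text{total size delivered})^+$ is the amount still needed, and $y_i=\min(x_i,s)$.
- $z_i=\min(x_i,t/D)$.

Each active server delivers at rate $1$, and the others cannot deliver yet. A delivery by $i$ changes $s$ to $s-y_i$. We will often use that

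$$z_i=x_i\le t/D\ \text{ for } i\in A,\qquad z_j=t/D<x_j\ \text{ for } j\in U\setminus A. \tag{2}$$

For a function $\Phi$ of the state, let $\Phi_i$ be its value just after a delivery by $i$, and put

$$\mathcal L\Phi=\partial_t\Phi+\sum_{i\in A}(\Phi_i-\Phi).$$

The next lemma is the standard verification argument based on Dynkin's formula.

**Lemma 1.** Let $\Phi$ be bounded and Lipschitz in $t$, with $\Phi\le0$ whenever $s=0$. Suppose that, for almost every $t$, we have $1+\mathcal L\Phi\ge0$ in every state with $\Phi>0$. Then $\mathrm E[T]$ is at least the initial value of $\Phi$.

*Proof.* Where $\Phi>0$ we have $\mathcal L\Phi^+\ge\mathcal L\Phi\ge-1$. Where $\Phi\le0$, the function $\Phi^+$ is at its minimum, so $\mathcal L\Phi^+\ge0$ for almost every $t$. Hence $t+\Phi^+$, stopped at $T$, is a submartingale. We may assume $\mathrm E[T]<\infty$. Since $\Phi^+$ is bounded and vanishes at $T$, letting $t\to\infty$ gives the claim. ∎

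Given a budget $B>1$, we write

$$b=B-1,\qquad R=b+s,\qquad g(s)=\frac s{b+s},\qquad f_i=\frac b{R(R-y_i)}.$$

Let $\Delta_i=g(s)-g(s-y_i)$. Direct computation and $b\le R-y_i\le R$ give

$$\Delta_i=f_iy_i,\qquad Rf_i=1-g(s-y_i),\qquad \frac b{R^2}\le f_i\le\frac1R. \tag{3}$$

## IV. Multiple Fountains with a Storage Budget

### A. Bounds on Mean Response Time

Cutting a block of size more than $1$ down to size $1$ cannot increase $T$, and neither can adding servers. In this subsection we may therefore assume that all $x_i\le1$ and $\sum_i x_i=B$. Then $R=\sum_{i\in U}x_i$ whenever $s>0$. Define

$$Q=D\sum_{i\in U}x_iz_i ,$$

which is zero initially.

**Lemma 2.** Let $\Phi=\phi(s)-g(s)Q$ for some function $\phi$. In every state with $s>0$,

$$1+\mathcal L\Phi\ \ge\ \sum_{i\in A}\Big[\frac{x_i}R+\phi(s-y_i)-\phi(s)+Q\Delta_i\Big], \tag{4}$$

$$\frac{QX}{R}\ \ge\ D\sum_{i\in A}x_i^2. \tag{5}$$

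*Proof.* We have $\partial_tQ=R-X$ and $g(s)\le1/R$, so $1+\partial_t\Phi\ge X/R$. A delivery cannot increase $Q$, so $\Phi_i\ge\phi(s-y_i)-g(s-y_i)Q$. This proves (4).

The ratio $Q/(DR)$ is the average of $z_i$ over $U$ with weights $x_i$. By (2), it is at least the corresponding average over $A$. This proves (5). ∎

**Theorem 1 (Optimality of Maximal Spreading).** If $B>1$ and $2(B-1)^2\mu D\ge1$, then

$$T^*(B)=\frac1\mu\ln\frac B{B-1}.$$

*Proof.* Only the lower bound is needed. Take $\phi(s)=\ln(1+s/b)$. Then $\Phi$ starts at $\ln(B/b)$ and vanishes when $s=0$.

Consider a state with $\Phi>0$. There $sQ/R<\phi(s)\le s/b$, so $Qb/R<1$. Together with (3), this gives

$$\frac{x_i-y_i}R+Q\Delta_i\ \ge\ \frac{Qb(x_i-y_i)}{R^2}+\frac{Qb\,y_i}{R^2}=\frac{Qb\,x_i}{R^2}.$$

The inequality $u+\ln(1-u)\ge-u^2/(2(1-u))$ at $u=y_i/R$ gives

$$\frac{y_i}R+\phi(s-y_i)-\phi(s)\ \ge\ -\frac{y_i^2}{2R(R-y_i)}\ \ge\ -\frac{x_i^2}{2Rb}.$$

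We substitute both bounds in (4) and apply (5):

$$1+\mathcal L\Phi\ \ge\ \frac bR\Big(D-\frac1{2b^2}\Big)\sum_{i\in A}x_i^2\ \ge\ 0 .$$

Lemma 1 completes the proof. ∎

**Theorem 2 (Optimality of Replication).** If $B>1$ and $B(2B+1)\mu D\le1$, then

$$T^*(B)\ge\frac1{B\mu}+D,$$

with equality when $B$ is an integer.

*Proof.* Take $\phi(s)=g(s)+Ds^2$. Then $\Phi$ starts at $1/B+D$ and vanishes when $s=0$.

Put $g_i=g(s-y_i)$. By (3), $\Delta_i=(1-g_i)y_i/R$. Also $s-y_i=g_i(R-y_i)$. The $i$th term of (4) therefore equals

$$\Big[\frac{x_i-y_i}R+\frac{Qy_i}R-Dy_i^2\Big]+\frac{y_ig_i}R\Big[1-Q-2DR(R-y_i)\Big].$$

All sizes are at most $1$, so $Q\le DB\le1$. The first bracket is thus at least $Qx_i/R-Dx_i^2$, and these quantities have a nonnegative sum over $A$ by (5). The second bracket is at least $1-DB-2DB^2\ge0$. Lemma 1 gives the bound, and replication attains it. ∎

**Corollary 1.** Let $\beta=1/\sqrt{2\mu D}$. Replication is optimal for every integer $B$ with $2\le B\le\beta-\frac14$. Maximal spreading is optimal for every $B\ge\beta+1$. At most two integer budgets $B\ge2$ are not covered.

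*Proof.* If $B\le\beta-\frac14$, then $B(2B+1)\le2(B+\frac14)^2\le1/(\mu D)$. If $B\ge\beta+1$, then $2(B-1)^2\mu D\ge1$. The interval in between has length $5/4$. ∎

### B. Tightness of the Conditions

**Remark 1.** For integer $B\ge2$ and $\mu=1$, formula (1) and the expansion $H_j=\ln j+\gamma+\frac1{2j}+O(j^{-2})$ give

$$T_{(2B,2)}-T_{(B,1)}=\frac12\Big(\frac1{B(2B-1)}-D\Big),$$

$$T_{(Bk,k)}=\ln\frac B{B-1}+\frac1k\Big(D-\frac1{2B(B-1)}\Big)+O(k^{-2}). \tag{6}$$

So $B(2B+1)$ in Theorem 2 cannot be replaced by anything smaller than $B(2B-1)$. Likewise, $2(B-1)^2$ in Theorem 1 cannot be replaced by anything larger than $2B(B-1)$. If $2B(B-1)<1/(\mu D)<B(2B-1)$, neither scheme is optimal, so Corollary 1 must allow at least one exception.

One might hope to prove both theorems by showing that equal blocks are always best, as conjectured in [4] for $D=0$. For $D>0$ this is false.

**Proposition 1 (Unequal Blocks Can Win).** Let $B=5/4$, $\mu=1$ and $D=1/7$. Every $(n,k)$ code with storage at most $B$ has $T_{(n,k)}\ge8/7$, but $T^*(B)\le255/224<8/7$.

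*Proof.* If $k\le3$, the budget forces $n=k$. Then $T_{(1,1)}=8/7$, and the other two values exceed $3/2$. If $k\ge4$, the inequality between the arithmetic and harmonic means gives

$$H_n-H_{n-k}\ \ge\ \frac k{n-(k-1)/2}\ \ge\ \frac1{3/4+1/(2k)}\ \ge\ \frac87 .$$

Now store one block of size $31/32$ and $9j$ blocks of size $1/(32j)$, the latter forming a $(9j,j)$ code for the rest of the file. The storage is $5/4$. The large block arrives at time $31/224+W$. Let $\tau_j$ be the time at which $j$ small blocks have arrived. Then

$$\mathrm E[T]\le1+\frac{31}{224}+\mathrm E\Big[\Big(\tau_j-\frac{31}{224}\Big)^+\Big].$$

As $j\to\infty$, the mean of $\tau_j$ tends to $\ln(9/8)<31/224$ and its variance tends to zero. The last term therefore tends to zero. ∎

### C. Numerical Examples

The table takes $\mu=1$ and $D=0.02$, so that $\beta=5$. For $B=5$, the lower bound is Theorem 2 at $D=1/55$, which applies because $T$ increases with $D$.

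| $B$ | Replication | Maximal spreading | $T^*(B)$ |
|---|---|---|---|
| 2 | 0.520 | 0.693 | 0.520 |
| 4 | 0.270 | 0.288 | 0.270 |
| 5 | 0.220 | 0.223 | between 0.218 and 0.220 |
| 6 | 0.187 | 0.182 | 0.182 |
| 8 | 0.145 | 0.134 | 0.134 |

For the values $D=5$ and $1/\mu\in\{2,4,6\}$ plotted in [1], Theorem 1 determines $T^*(B)$ for all $B\ge1.78$.

## V. Multiple Fountains on $n$ Servers

We now allow only $n$ servers. Unused servers are given blocks of size zero. Both proofs in this section use, for a suitable $\lambda\ge1/(n-k+1)$, the numbers

$$c_m=\sum_{j=n-k+1}^{m}\Big(\frac1j-\lambda\Big)\le0,$$

with $c_m=0$ for $m\le n-k$. They satisfy

$$c_n=H_n-H_{n-k}-\lambda k,\qquad \frac1m+c_{m-1}-c_m=\lambda\quad(m>n-k). \tag{7}$$

### A. Limited Storage

**Theorem 3 (Optimality of the $(n,k)$ Code).** Let $1\le k<n$ and $r=k/n$, and suppose that

$$\frac{\mu D}k+\frac{r^2}{2(1-r)^2\mu D}\ \le\ r(1-r). \tag{8}$$

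Then every scheme on $n$ servers with storage at most $n/k$ has $\mathrm E[T]\ge T_{(n,k)}$.

*Proof.* Put $B=n/k$, $w=1/k$ and $\lambda=1/(n-k)$. Condition (8) becomes

$$Dw+\frac1{2b^2D}\le\frac b{B^2}. \tag{9}$$

Let $\pi=B-\sum_ix_i\ge0$ be the unused storage. Then $R=\pi+\sum_{i\in U}x_i$ whenever $s>0$. Define

$$Y=D\pi+\sum_{i\in U}(Dx_i-t)^+,\qquad C=\sum_{\{i,j\}\subset U}(x_j-x_i)(z_j-z_i).$$

Every term of $C$ is nonnegative, and deliveries do not change $Y$. Take

$$\Phi=\begin{cases}c_m+g(s)(\lambda m+wY)-\dfrac{\lambda}{2b^2}\,C,& m>n-k,\\[2mm] g(s)(1+wY),& m\le n-k.\end{cases}$$

Initially $g=1/B$, $Y=DB$ and $C=0$, so $\Phi=T_{(n,k)}$. Also $\Phi\le0$ when $s=0$. At $m=n-k$ the second expression is at least the first, so we may use the first to bound $\Phi_i$ whenever $m>n-k$.

Fix a state with $s>0$. We split the $1$ in $1+\mathcal L\Phi$ as $(m-a)/m+\sum_{i\in A}1/m$. Since $g(s)w\le1/n$, the part $(m-a)/m$ covers the time derivative of $g(s)wY$. For the remaining terms, put

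$$G=\sum_{i\in A}\Big(\pi+\sum_{j\in U\setminus A}(x_j-x_i)\Big)=aR-mX .$$

By (2), each of the $a$ outer summands is at least $Y/D$. Thus $G\ge aY/D\ge0$, and in particular $X/R\le a/m$. By (3),

$$wY\sum_{i\in A}\Delta_i\ \le\ \frac{wYX}R\ \le\ \frac{DwG}m. \tag{10}$$

*Case $m\le n-k$.* Using (3), (10), and $Dw\le1/B\le1/R$ from (9), we get

$$1+\mathcal L\Phi\ \ge\ \frac am-\frac XR-\frac{DwG}m=\frac Gm\Big(\frac1R-Dw\Big)\ge0 .$$

*Case $m>n-k$.* For a delivery by $i$, add $1/m$ to the change in $c_m+\lambda m\,g(s)$. By (7) and (3), the result is

$$\lambda\big[1-g(s-y_i)-m\Delta_i\big]=\lambda f_i(R-my_i)\ \ge\ \lambda f_i\Big(\pi+\sum_{j\in U}(x_j-x_i)\Big).$$

We sum this over $i\in A$. The terms containing $\pi$ or an inactive $j$ contribute at least $\lambda bG/B^2$. A pair $\{i,j\}\subset A$ contributes $-\lambda(f_j-f_i)(x_j-x_i)$. Since

$$|f_j-f_i|=\frac{b\,|y_j-y_i|}{R(R-y_i)(R-y_j)}\le\frac{|x_j-x_i|}{b^2},$$

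the pair contributes at least $-\lambda(x_j-x_i)^2/b^2$.

This loss is cancelled by the last term of $\Phi$. The pair adds $(x_j-x_i)^2$ to $C$, and a delivery by either of its two members removes it. Other removals from $C$ only increase $\Phi$.

Finally, $\partial_tC\le G/D$ by (2). Combining these bounds with (10) and $1/m\le\lambda$ gives

$$1+\mathcal L\Phi\ \ge\ \lambda G\Big(\frac b{B^2}-Dw-\frac1{2b^2D}\Big)\ge0 .$$

Lemma 1 completes the proof. ∎

**Remark 2.** Condition (8) holds whenever

$$\frac r{(1-r)^3}\ \le\ \mu D\ \le\ \frac{r^2(1-r)}2\,n .$$

At a fixed rate, both ends have the right order in $n$. If $\mu D>k(k+1)/(n-k)$, the $(n,k+1)$ code is faster and uses less storage. If $\mu D<r^2/(2(1-r))$, the expansion (6), taken along codes of rate $r$, shows that a fixed shorter code of that rate is faster for all large $n$.

### B. Unlimited Storage

The choice of $k$ in [1, Lemma 1] is obtained by solving $k^2/(n-k)=\mu D$. We now compare the codes at this operating point with all schemes on $n$ servers, whatever their storage.

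**Theorem 4 (Lower Bound with Unlimited Storage).** Let $1\le k<n$ satisfy

$$\frac{k+1}{n-k}+\frac2k\le\frac12,\qquad \frac{k^2}{n-k+1}\le\mu D\le\frac{(k+1)^2}{n-k}. \tag{11}$$

Then every scheme on $n$ servers has

$$\mathrm E[T]\ \ge\ \min\{T_{(n,k)},T_{(n,k+1)}\}-\frac1{4\mu k(n-k)}.$$

If in addition $\mu D\le k^2/(n-k)$, then $\mathrm E[T]\ge T_{(n,k)}$.

*Proof.* Put $\lambda=\min\{D/k^2,\,1/(n-k)\}$ and $w=\sqrt{\lambda/D}$. By (11),

$$\frac1{n-k+1}\le\lambda\le\frac1{n-k},\qquad \frac1{k+1}\le w\le\frac1k,\qquad \frac1{n-k}+2w^2\le\frac w2. \tag{12}$$

Let $F=U$ while $m\ge n-k$, and keep $F$ fixed once $m$ reaches $n-k$. Let $\theta$ be the average of $z_i$ over $F$. Put $V=\sum_{i\in U}(z_i-\theta)^2$ if $m>n-k$, and $V=0$ otherwise. Take

$$\Phi=c_m+sD(2w-\theta)-\lambda DV .$$

Then $\Phi\le0$ when $s=0$, and $\Phi>0$ implies $\theta<2w$. Fix a state with $\Phi>0$.

*Case $m\le n-k$.* Let $N=m-a$ be the number of inactive servers in $U$. Then $\partial_t\Phi\ge-N/(n-k)$. The other $n-k-N$ members of $F$ have $z_i=x_i\le t/D$, so their average size is at most $\theta$. They include all of $A$. Hence

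$$\sum_{i\in A}(\Phi_i-\Phi)\ \ge\ -(n-k-N)\,D\theta(2w-\theta)\ \ge\ -\frac{n-k-N}{n-k},$$

because $D\theta(2w-\theta)\le Dw^2=\lambda$. Thus $1+\mathcal L\Phi\ge0$.

*Case $m>n-k$.* For $i\in A$ put $d_i=\theta-x_i$, and let $d=\sum_{i\in A}d_i$. By (2), $0\le d\le a\theta$ and $\partial_tV=2d/D$. Therefore

$$\frac{m-a}m+\partial_t\Phi\ \ge\ -2Dw^2d. \tag{13}$$

A delivery by $i$ changes $\theta$ by $d_i/(m-1)$ and lowers $V$ by at least $md_i^2/(m-1)$. Using (7), $y_i\le x_i$ and $\lambda m\ge1$, we get

$$\frac1m+\Phi_i-\Phi\ \ge\ \lambda-Dx_i(2w-\theta)-\frac D{m-1}\Big[(s-x_i)^+d_i-d_i^2\Big].$$

The first two terms on the right equal $D[(w-\theta)^2+(2w-\theta)d_i]$. The last bracket is at most $(s-\theta)^+d_i$, since the positive part is $1$-Lipschitz. Summing over $A$ and adding (13) gives

$$1+\mathcal L\Phi\ \ge\ D\big[a(w-\theta)^2+(2w-\theta-\varepsilon)d\big],\qquad \varepsilon=\frac{(s-\theta)^+}{m-1}+2w^2 .$$

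By (12), $\varepsilon\le w/2$. The bracket is linear in $d\in[0,a\theta]$. It is nonnegative at $d=0$, and at $d=a\theta$ it equals $a(w^2-\varepsilon\theta)\ge0$. So $1+\mathcal L\Phi\ge0$ in this case too.

Lemma 1 now gives, with $\kappa=1/w\in[k,k+1]$,

$$\mathrm E[T]\ \ge\ H_n-H_{n-k}-\lambda k+2\lambda\kappa .$$

If $D\le k^2/(n-k)$, then $\kappa=k$ and $\lambda=D/k^2$, and the right side is $T_{(n,k)}$.

Otherwise $\lambda=1/(n-k)$ and $D=\lambda\kappa^2$. For each $j\in\{k,k+1\}$, the right side then equals $T_{(n,j)}-\lambda(j-\kappa)^2/j$. Choosing $j$ with $|j-\kappa|\le1/2$ finishes the proof. ∎

**Corollary 2.** If $n\ge44$ and $64/(n-7)\le\mu D\le n/25$, then every scheme on $n$ servers has

$$\mathrm E[T]\ \ge\ \Big(1-\frac1{2n\mu D}\Big)\min_jT_{(n,j)} .$$

*Proof.* The first condition in (11) holds for $8\le k\le K$, where $K=\lfloor(n-4)/5\rfloor$. The intervals for $D$ in (11) are consecutive. The first starts at $64/(n-7)$, and the last ends at

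$$\frac{(K+1)^2}{n-K}\ge\frac{(n-3)^2}{5(4n+8)}\ge\frac n{25}.$$

So Theorem 4 applies with some $k$ in this range. Both $T_{(n,k)}$ and $T_{(n,k+1)}$ are at least $k/n$. Since $n-k\ge4n/5$, the relative loss in Theorem 4 is at most $5/(16k^2)$. Finally, $k^2\ge\frac{64}{81}(k+1)^2\ge\frac{256}{405}nD$, so this loss is less than $1/(2nD)$. ∎

### C. Numerical Examples

By Theorem 3, a code of rate $1/2$ is exactly optimal for its servers and storage whenever $4\le\mu D\le n/16$.

By Theorem 4, the $(100,16)$ code is the fastest of all schemes on 100 servers when $256/85\le\mu D\le256/84$. For $256/84\le\mu D\le289/84$, no scheme gains more than $0.0002/\mu$ over the better of the $(100,16)$ and $(100,17)$ codes. Their response times in this range exceed $0.36/\mu$.

## VI. Conclusion and Future Work

We proved lower bounds for the multiple fountain system that hold for every code and every choice of block sizes. With any number of servers, they give the exact trade-off between storage and mean download time at all but at most two integer budgets $B\ge2$. With $n$ servers, they show that the codes of [1] are optimal or nearly optimal in explicit parameter ranges.

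Several cases remain open. We have not proved that the thresholds in Remark 1 are the true ones. We have not determined $T^*(B)$ for noninteger budgets below the range of Theorem 1, where Proposition 1 shows that unequal blocks matter. Theorem 4 covers only $k\ge5$ and rates below $1/3$. All our bounds assume exponential waits and count only complete blocks, and none of them concerns the queueing model of [1].
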